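# Accelerated block descent with adaptively chosen blocks: a rate in the ℓ¹ distance for quadratic couplings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a sum of $n$ convex functions of separate blocks, coupled by a quadratic term $\frac12|Ax|^2$. For pairwise interactions and normalized blocks, the accelerated cyclic descent of Chambolle and Pock has error $O(n^2|x^0-x^*|^2/T^2)$ after $T$ evaluations of a block proximity operator. We give a deterministic method which chooses its blocks adaptively and has error $O(n\log^2 n\,\|x^0-x^*\|_1^2/T^2)$ once $T$ exceeds a constant times $n\log n$. Here $\|\cdot\|_1$ is the sum of the block norms. The gain is of order $n/(s\log^2 n)$ when the initial error lies on $s$ blocks, which need not be known. The bound extends to every $A$, with a factor $\|A\|^2$, if only proximal evaluations are counted. For suitable couplings with infinite-dimensional blocks, it is optimal among deterministic methods up to the factor $\log^2 n$. On a pairwise coupling of this kind, a method which fixes or draws its order in advance, and is otherwise deterministic, cannot avoid the factor $n^2$.

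## 1 Introduction

This note is about the number of block updates needed to solve

$$\min_{x=(x_i)_{i=1}^n}\ \mathcal E(x):=\sum_{i=1}^n f_i(x_i)+\frac12|Ax|^2,\qquad Ax=\sum_{i=1}^nA_ix_i. \tag{1}$$

Here $n\ge2$, the $f_i$ are proper convex lsc functions on real Hilbert spaces $\mathcal X_i$, and the $A_i$ are bounded linear maps into a common Hilbert space. An *evaluation* is the computation of $\operatorname{prox}_{\tau f_i}=(I+\tau\partial f_i)^{-1}$ for one $i$ at one point. We write

$$\|x\|_q=\Big(\sum_i|x_i|^q\Big)^{1/q},\quad \|x\|_\infty=\max_i|x_i|,\quad |x|=\|x\|_2,\quad \|x\|_M^2=\langle Mx,x\rangle .$$

Chambolle and Pock [5, Section 3.3] accelerate the cyclic proximal descent when the interactions are pairwise, that is,

$$|Ax|^2=\sum_{i<j}|A_{i,j}x_i+A_{j,i}x_j|^2. \tag{2}$$

Let us rescale the norm of each block so that their step sizes equal $1$. Their step condition is then $B_i:=I-A_i^*A_i\succeq0$, and (2) gives $\|A\|^2\le2$. After $k$ sweeps, for any minimizer $x^*$, their iterates satisfy

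$$\mathcal E(x^k)-\mathcal E(x^*)\le\frac{2\|x^0-x^*\|_W^2}{(k+1)^2},\qquad W=\operatorname{diag}\Big(B_i+\sum_{j<i}A_{i,j}^*A_{i,j}\Big)\preceq I. \tag{3}$$

In terms of the number $T=nk$ of evaluations, this is $O(n^2|x^0-x^*|^2/T^2)$.

A sweep spends as much on a block which is already in place as on one which has far to go. We show that a deterministic method can distribute its evaluations much better, with no information on $x^*$. For every $A$, and for $T$ larger than a constant times $n\log n$, it reaches

$$\mathcal E(\hat x)-\mathcal E(x^*)\le C\,\|A\|^2\,\frac{n\log^2n\ \|x^0-x^*\|_1^2}{T^2}, \tag{4}$$

where $C$ is an absolute constant (Theorem 1). All evaluations are counted in $T$, including those which leave their block unchanged.

If $x^0-x^*$ has $s$ nonzero blocks, then $\|x^0-x^*\|_1^2\le s|x^0-x^*|^2$. In the pairwise case, (4) therefore improves the Euclidean bound by a factor of order $n/(s\log^2n)$, and it loses at most $O(\log^2n)$. The seminorm in (3) can be smaller than the Euclidean norm, but the minimum of (3) and (4) can also be attained, up to a constant (Corollary 1).

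We also prove two lower bounds, for particular couplings with infinite-dimensional blocks. No deterministic method improves on (4) by more than $O(\log^2n)$. If the order is fixed or drawn in advance, and the method is otherwise deterministic, the factor $n^2$ is necessary even for pairwise interactions and $s=2$.

The constant $C$ that we obtain is large, so the gain is asymptotic in $n$. Moreover, for a general $A$ our method applies the inverse of a fixed, well-conditioned operator built from $A$, and this cost is not counted. For pairwise interactions on a graph of bounded degree no inversion is needed, and the bound on $T$ also controls all other block operations.

Let us compare with later work on (1). The two-block analysis of [5] is extended to strongly convex problems in [6]. Cyclic methods with extrapolated gradients achieve $O(1/k^2)$ for any number of blocks [10]. The constant of the parallel method FISTA [3] is halved in [8], and the sharp contraction factor of the unaccelerated sweep is identified in [15]. Uniform random sampling gives an expected error $O\big(n^2(|x^0-x^*|^2+\mathcal E(x^0)-\mathcal E(x^*))/T^2\big)$ whenever $\|A_i\|\le1$ [7]. This bound has no factor $\|A\|^2$, so it can be better than (4) for strongly coupled blocks. All these methods choose their order without looking at the $f_i$. For smooth problems, Qu and Richtárik [17] obtain a better bound by tuning the sampling probabilities to the distances $|x_i^0-x_i^*|$, and point out that these are unknown.

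Bounds in the $\ell^1$ geometry are familiar for greedy coordinate descent, on smooth problems [14] and for some special nonsmooth terms [9]. They are not accelerated, and they assume that a best or nearly best coordinate can be found. The semi-greedy acceleration of [12] has the Euclidean guarantee of random sampling. Nesterov's method in the $\ell^1$ geometry [13] uses all blocks at each iteration, which leaves a factor $n^2$. The closest saving we know of is that of Carmon, Jin, Sidford and Tian [4], obtained by randomization for bilinear games on simplices and Euclidean balls. We know of no earlier bound like (4) for general convex $f_i$.

Several of our tools are borrowed. The outer loop is the scheme of [13] in the form given in [2], wrapped around an inner solver as in [11]. The smooth energy is a variant of the forward-backward envelope [16], on which coordinate descent has been used in [1]. The decreasing $\ell^1$ penalty comes from homotopy methods [19]. The lower bounds adapt the construction of Woodworth and Srebro [18].

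Section 2 states the descent rule we need and shows how to accelerate it. Section 3 realizes this rule with $O(n\log n)$ evaluations and deduces the rate. Section 4 contains the lower bounds, and Section 5 an application to the total variation.

## 2 A descent rule in the maximum norm and its consequences

### 2.1 The descent rule

A forward-backward step of length $\tau\le1/\|A\|^2$ from a point $y$ costs $n$ evaluations. If $\hat x$ is its result and $g=(y-\hat x)/\tau$, the classical descent rule can be written

$$\mathcal E(u)\ge\mathcal E(\hat x)+\langle g,u-y\rangle+\frac\tau2|g|^2\qquad\text{for all }u.$$

We look instead for a procedure which, given any $y$, returns a point $\hat x$ of finite energy and a vector $g$ such that

$$\mathcal E(u)\ge\mathcal E(\hat x)+\langle g,u-y\rangle+\frac\kappa2\|g\|_\infty^2\qquad\text{for all }u. \tag{5}$$

No other relation between $g$ and $\hat x$ is required. The forward-backward step gives $\kappa=\tau$. Our aim is to multiply $\kappa$ by about $n\log n$, while multiplying the cost only by about $\log n$.

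### 2.2 Acceleration

Throughout the paper we let

$$\mu=\lceil1+2\ln n\rceil,\qquad q=\mu+1,\qquad \Theta(\sigma)=\frac{\|\sigma\|_q^2}{2\mathrm e\mu}.$$

The function $\Theta$ is $C^1$, with $\nabla\Theta(0)=0$ and otherwise $\nabla\Theta(\sigma)_i=\|\sigma\|_q^{2-q}|\sigma_i|^{q-2}\sigma_i/(\mathrm e\mu)$. Since $t\mapsto t^{2/q}$ is concave, the second derivative of $\frac12\|\cdot\|_q^2$ at $\sigma\ne0$ in a direction $d$ is at most

$$(q-1)\|\sigma\|_q^{2-q}\sum_i|\sigma_i|^{q-2}|d_i|^2\le\mu\|d\|_q^2\le\mathrm e\mu\|d\|_\infty^2 .$$

We have used Hölder's inequality and $n^{2/q}\le\mathrm e$. Hence

$$\Theta(\sigma+d)\le\Theta(\sigma)+\langle\nabla\Theta(\sigma),d\rangle+\tfrac12\|d\|_\infty^2. \tag{6}$$

From $\|\sigma\|_q\ge\|\sigma\|_\infty$ we also get

$$\langle\sigma,d\rangle-\Theta(\sigma)\le\frac{\mathrm e\mu}2\|d\|_1^2. \tag{7}$$

Let $\alpha_k=\kappa k/2$ and $\beta_k=\alpha_1+\dots+\alpha_k=\kappa k(k+1)/4$. Starting from any $x^0$ and $\sigma^0=0$, compute for $k\ge1$

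$$\begin{cases}z^k=x^0+\nabla\Theta(\sigma^{k-1}),\\ y^k=\big((k-1)x^{k-1}+2z^k\big)/(k+1),\\ (x^k,g^k)\ \text{satisfying (5) for } y=y^k,\\ \sigma^k=\sigma^{k-1}-\alpha_kg^k.\end{cases} \tag{8}$$

Fix $u$ of finite energy. We add (5) at $u$, with weight $\alpha_k$, to (5) at $x^{k-1}$, with weight $\beta_{k-1}$; the latter term is absent for $k=1$. Since $\beta_ky^k=\beta_{k-1}x^{k-1}+\alpha_kz^k$, we find

$$\beta_k\big(\mathcal E(x^k)-\mathcal E(u)\big)-\beta_{k-1}\big(\mathcal E(x^{k-1})-\mathcal E(u)\big)\le\alpha_k\langle g^k,z^k-u\rangle-\frac{\kappa\beta_k}2\|g^k\|_\infty^2 .$$

By (6), the quantity $D_k=\Theta(\sigma^k)-\langle\sigma^k,u-x^0\rangle$ satisfies

$$D_k-D_{k-1}\le-\alpha_k\langle g^k,z^k-u\rangle+\frac{\alpha_k^2}2\|g^k\|_\infty^2 .$$

As $\alpha_k^2\le\kappa\beta_k$ and $D_0=0$, summing gives $\beta_k(\mathcal E(x^k)-\mathcal E(u))\le-D_k$. Together with (7), this proves:

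**Proposition 1.** *The iterates of (8) satisfy, for every $u$ and every $k\ge1$,*

$$\mathcal E(x^k)\le\mathcal E(u)+\frac{2\mathrm e\mu}{\kappa\,k(k+1)}\|x^0-u\|_1^2 .$$

## 3 Adaptive proximal block descent

Let $\Lambda>0$ be a known bound on $\|A\|^2$. In Sections 3.1–3.3 we divide $\mathcal E$ by $4\Lambda$ and keep the same notation. Thus $Q:=A^*A$ satisfies $0\preceq Q\preceq\frac14I$. We write $f(x)=\sum_if_i(x_i)$.

### 3.1 A smooth energy

A greedy descent on $\mathcal E$ meets a difficulty. If $x_i$ sits at a corner of $f_i$, an evaluation may only reveal that the block does not move, and then the energy does not decrease. We therefore pass to a smooth energy whose full gradient is known at all times.

A *state* is a pair $(w,c)$ of points of $\prod_i\mathcal X_i$. We attach to it the vectors

$$x=\operatorname{prox}_f(w),\quad v=(I-2Q)^{-1}(2w-c),\quad \xi=v-x,\quad \zeta=\tfrac12(c-v),\quad g=\xi+\zeta .$$

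When one block $w_i$ changes, one evaluation is enough to update all of them. A change of $c$ needs no evaluation.

Let $F(w)=f(x)+\frac12|x-w|^2$ be the Moreau envelope of $f$, whose gradient $w-x$ is $1$-Lipschitz. Let $R=Q(I-2Q)^{-1}$, so that $0\preceq R\preceq\frac12I$, and define

$$\Psi(w,c)=F(w)+\tfrac12|w-c|^2+\tfrac12\|2w-c\|_R^2 .$$

Using $R(2w-c)=Qv$ and $2w-c=v-2Qv$, we compute

$$\nabla_w\Psi=\xi,\qquad\nabla_c\Psi=\zeta,\qquad g=w-x+Qv. \tag{9}$$

**Lemma 1.** *For every state and every $u$,*

$$\mathcal E(x)\le\Psi(w,c),\qquad \mathcal E(u)\ge\Psi(w,c)+\langle g,u-c\rangle-\tfrac12|\xi|^2. \tag{10}$$

*Proof.* The parallelogram identity gives

$$\tfrac12|x-w|^2+\tfrac12|w-c|^2=\tfrac14|c-x|^2+\tfrac14|\xi-2Qv|^2 .$$

We also have $\frac12\|2w-c\|_R^2=\frac12\|v\|_Q^2-|Qv|^2$. Since $x=v-\xi$, it follows that

$$\Psi(w,c)=\mathcal E(x)+\tfrac14|c-x|^2+\tfrac14|\xi|^2-\tfrac12\|\xi\|_Q^2. \tag{11}$$

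This proves the first inequality.

For the second, we bound $f$ below by its linearization at $x$, using $w-x\in\partial f(x)$, and the quadratic term by its linearization at $v$. By (9),

$$\mathcal E(u)\ge\mathcal E(x)-\tfrac12\|\xi\|_Q^2+\langle g,u-x\rangle .$$

By (11) and $c-x=2g-\xi$, the right-hand side equals $\Psi(w,c)+\langle g,u-c\rangle+|g|^2-\frac12|\xi|^2$. □

### 3.2 Descent with a threshold

We now fix $y$ and write $p=c-y$. For $\gamma>0$, we use on each block the Huber function

$$H_\gamma(p_i)=\max_{|a|\le\gamma}\ \langle a,p_i\rangle-\tfrac14|a|^2 .$$

Its gradient $a_i=\nabla H_\gamma(p_i)$ is the projection of $2p_i$ onto the ball of radius $\gamma$, and

$$0\le H_\gamma(p_i)\le\gamma|p_i|,\qquad\langle a_i,p_i\rangle\ge H_\gamma(p_i)\ge\gamma|p_i|-\tfrac14\gamma^2. \tag{12}$$

Consider

$$J_\gamma(w,c)=\Psi(w,c)+\sum_iH_\gamma(c_i-y_i).$$

Its partial gradients with respect to $w_i$ and $c_i$ are $\xi_i$ and $\zeta_i+a_i$. In their own variables they are Lipschitz, with respective constants $2+4\|R\|$ and $3+\|R\|$, both at most $4$.

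We call a state *$\gamma$-stable* if these $2n$ partial gradients all have norm at most $\gamma/8$. Otherwise, a *$\gamma$-step* picks one of larger norm, by any deterministic rule, and subtracts a quarter of it from the corresponding variable. Such a step costs at most one evaluation. It lowers $J_\gamma$ by at least $\frac18(\gamma/8)^2=\gamma^2/512$.

In a $\gamma$-stable state we have $|g_i+a_i|\le\gamma/4$ for all $i$. Since $|a_i|\le\gamma$ and $c-x=2\zeta+\xi$,

$$\|g\|_\infty\le\tfrac54\gamma,\qquad\|\zeta\|_\infty\le\tfrac98\gamma,\qquad\|c-x\|_\infty\le3\gamma. \tag{13}$$

Moreover, (12) gives $-\langle g_i,p_i\rangle\ge\frac34\gamma|p_i|-\frac14\gamma^2$, and $\frac12|\xi|^2\le n\gamma^2/128$. We deduce from (10) that, in a $\gamma$-stable state and for all $u$,

$$\mathcal E(u)\ge\Psi(w,c)+\langle g,u-y\rangle+\tfrac34\gamma\|p\|_1-\tfrac{33}{128}n\gamma^2. \tag{14}$$

### 3.3 Realizing the descent rule

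The procedure starts from $c=y$ and $w=y-Qy$, at the price of $n$ evaluations. In this state $v=y$ and $\zeta=0$. If $\xi=0$, it returns $(x,0)$. Otherwise it sets $\gamma_0=8\|\xi\|_\infty$, so that the state is $\gamma_0$-stable.

It then runs stages $j=1,2,\dots$ with $\gamma_j=2^{-j}\gamma_0$. Stage $j$ makes $\gamma_j$-steps until the state is $\gamma_j$-stable. There are two stopping rules.

- **(A)** If a stage reaches $2^{10}\mu n$ steps, stop. Return the current $x$, together with the vector $g$ of the state *from which this stage started*.
- **(B)** If stage $j$ ends earlier, in a state with $\|p\|_1\ge\mu n\gamma_j$, stop. Return the $x$ and $g$ of this state.

**Proposition 2.** *Assume $0\preceq Q\preceq\frac14I$. For every $y$, the procedure stops after at most $2^{15}\mu n$ steps, the $n$ initial evaluations included. Its output $(\hat x,g)$ satisfies (5) with $\kappa=\mu n/4$.*

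*Proof.* We first check (5). If $\xi=0$ initially, then $g=0$ and (5) follows from (10). Otherwise, the returned $g$ belongs to a state $(w,c)$ which is $\gamma$-stable for some $\gamma$. By (13) it is enough to prove

$$\mathcal E(u)\ge\mathcal E(\hat x)+\langle g,u-y\rangle+\tfrac{25}{128}\mu n\gamma^2. \tag{15}$$

In case (A), each of the $2^{10}\mu n$ steps has lowered $J_{\gamma/2}$ by at least $\gamma^2/2048$. By (10) and (12),

$$\mathcal E(\hat x)\le J_{\gamma/2}(w,c)-\tfrac12\mu n\gamma^2\le\Psi(w,c)+\tfrac12\gamma\|p\|_1-\tfrac12\mu n\gamma^2 .$$

With (14) this gives (15), since $\frac12-\frac{33}{128}\ge\frac{25}{128}$. In case (B) we have $\mathcal E(\hat x)\le\Psi(w,c)$ and $\frac34\gamma\|p\|_1\ge\frac34\mu n\gamma^2$, and (14) again gives (15).

Next we bound the number of stages. We mark with $(j)$ the state at the end of stage $j$, and with $(0)$ the initial state. Suppose that stages $1,\dots,m$ end without stopping the procedure. Then $\|p^{(j)}\|_1<\mu n\gamma_j$, and (13) yields

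$$\|x^{(j)}-y\|_1\le4\mu n\gamma_j\qquad(0\le j\le m). \tag{16}$$

In any state, $v=c-2\zeta$ and $w=(I-Q)c-(I-2Q)\zeta$. The proximity operator is nonexpansive, so

$$|x-x^{(0)}|\le|w-w^{(0)}|\le|p|+|\zeta| .$$

Since $\xi-\xi^{(0)}=p-2\zeta-(x-x^{(0)})$, we obtain $|\xi^{(0)}|\le|\xi|+2|p|+3|\zeta|$. In state $(m)$ this gives

$$\frac{\gamma_0}8\le2\|p^{(m)}\|_1+\tfrac72\sqrt n\,\gamma_m\le\tfrac{11}2\mu n\gamma_m .$$

Thus $2^m\le44\mu n$. Both $n$ and $\mu$ are at most $2^{\mu-1}$, so $m\le2\mu+4\le6\mu$. In particular the procedure stops, and from now on $m+1$ denotes its last stage.

It remains to show that the early stages are cheap. Let $1\le j\le m$. We apply (14) in state $(j-1)$, where $\gamma=2\gamma_j$, with $u=x^{(m)}$. By (12), (13) and (16), the value of $J_{\gamma_j}$ at the beginning of stage $j$ is at most

$$\Psi(w^{(j-1)},c^{(j-1)})+\gamma_j\|p^{(j-1)}\|_1\le\mathcal E(x^{(m)})+10\mu n\gamma_j\gamma_m+\tfrac{33}{32}n\gamma_j^2 .$$

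We then apply (14) in state $(m)$ with $u=x^{(j)}$. Using (10) as well, the value of $J_{\gamma_j}$ at the end of stage $j$ is at least

$$\mathcal E(x^{(j)})\ge\mathcal E(x^{(m)})-5\mu n\gamma_j\gamma_m-\tfrac{33}{128}n\gamma_m^2 .$$

We divide the difference by $\gamma_j^2/512$, and find that stage $j$ has at most $7680\,\mu n\,2^{j-m}+660\,n$ steps. Adding the initialization and the last stage, the total is at most

$$n+2^{10}\mu n+15360\,\mu n+660\,nm\le2^{15}\mu n .\qquad\square$$

### 3.4 The convergence rate

We combine Propositions 1 and 2 and multiply back by $4\Lambda$. Since $32\mathrm e<87$, we obtain our main result.

**Theorem 1.** *Consider (1), with any proper convex lsc $f_i$ and any $A$ with $\|A\|^2\le\Lambda$. Apply (8), with the procedure of Section 3.3, to $\mathcal E/(4\Lambda)$. Each iteration uses at most $2^{15}n\lceil1+2\ln n\rceil$ evaluations, and for every $u$ and $k\ge1$,*

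$$\mathcal E(x^k)\le\mathcal E(u)+\frac{87\,\Lambda}{k(k+1)}\cdot\frac1n\Big(\sum_{i=1}^n|x_i^0-u_i|\Big)^2. \tag{17}$$

*In particular, if $T\ge2^{15}n\lceil1+2\ln n\rceil$ and $x^*$ is a minimizer, then $T$ evaluations suffice to reach an error at most $C\Lambda n\log^2n\,\|x^0-x^*\|_1^2/T^2$, with $C$ an absolute constant.*

**Remark 1.** The method uses only the operators $\operatorname{prox}_{f_i/(4\Lambda)}$. It needs no value of the $f_i$, no estimate of a distance to $x^*$, and no horizon fixed in advance.

### 3.5 The case of pairwise interactions

Assume (2) and $B_i\succeq0$, so that we may take $\Lambda=2$. We can spend half of the evaluations on our method and half on that of [5], and keep the output of lower energy. This needs the values of the $f_i$ at the two outputs.

**Corollary 1.** *Under these assumptions, for $T\ge2^{16}\mu n$ and every minimizer $x^*$, the combined method reaches*

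$$\mathcal E(\hat x)-\mathcal E(x^*)\le\frac C{T^2}\min\Big\{n^2\|x^0-x^*\|_W^2,\ \ n\log^2n\,\|x^0-x^*\|_1^2\Big\},$$

*with $C$ an absolute constant.*

In this case the inverse in the definition of $v$ can be made explicit. Write $j\sim i$ if the corresponding term of (2) is not identically zero. The map

$$\iota_ix_i=\big((A_{i,j}x_i)_{j\sim i},\ B_i^{1/2}x_i\big)$$

is an isometry. Let $\tilde f_i(\iota_ix_i)=f_i(x_i)$, with $\tilde f_i=+\infty$ outside the range of $\iota_i$. Then $\operatorname{prox}_{\tau\tilde f_i}=\iota_i\operatorname{prox}_{\tau f_i}\iota_i^*$.

Problem (1) is equivalent, with the same distances, to the problem with functions $\tilde f_i$ and coupling $\tilde A\tilde x=(\tilde x_{i,j}+\tilde x_{j,i})_{i<j,\,i\sim j}$. Now $\tilde A\tilde A^*=2I$. After division by $4\Lambda=8$ we have $Q^2=Q/4$, and therefore

$$(I-2Q)^{-1}=I+4Q .$$

A step on block $i$ thus changes the partial gradients only at $i$ and at its neighbours. The blocks above the threshold can be kept in a list, rebuilt once per stage. If the degrees are bounded, an iteration of (8) takes $O(n\log n)$ block operations in all. These are evaluations, vector operations on one block, and applications of some $\iota_i$ or $\iota_i^*$.

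## 4 Lower bounds

In this section a method knows $A$ and starts from $x^0=0$. At each of $T$ steps it selects a block $i$, a step $\tau>0$ and a query point $b$. It receives $\operatorname{prox}_{\tau f_i}(b)$ and the value of $f_i$ there. It then returns an arbitrary point $\hat x$.

Let $\Lambda$ be an even divisor of $n$, and split the blocks into $G=n/\Lambda$ groups of size $\Lambda$. We take $\mathcal X_i=\ell^2$ and

$$|Ax|^2=\sum_{\text{groups }\Gamma}\Big|\sum_{i\in\Gamma}x_i\Big|^2. \tag{18}$$

Then $\|A_i\|=1$ and $\|A\|^2=\Lambda$. For $\Lambda=2$ the interactions are pairwise.

**Proposition 3.** *Consider the coupling (18), and let $T\ge n$.*

*(a) For every deterministic method, there are proper convex lsc $f_i$ and a minimizer $x^*\neq0$ such that*

$$\mathcal E(\hat x)-\mathcal E(x^*)\ge\frac{\Lambda n\,\|x^*\|_1^2}{12800\,T^2}.$$

*(b) Let $\Lambda=2$. Suppose that the sequence of blocks is fixed, or drawn at random independently of the $f_i$, and that the method is deterministic given this sequence. Then there are proper convex lsc $f_i$ and a minimizer $x^*\ne0$, supported on two blocks, such that*

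$$\mathbb E\,\mathcal E(\hat x)-\mathcal E(x^*)\ge\frac{n^2\|x^*\|_1^2}{576\,T^2}.$$

*Proof.* A *chain* of length $L\ge2$ on a group is defined as follows. Take orthonormal vectors $h_1,\dots,h_L$, set $h_{L+1}=0$, and call $l_t=h_t-h_{t+1}$ the $t$-th link. Cut the group into an odd half and an even half. Give link $t$ to a set $I_t$ of at least $\Lambda/4$ blocks, taken from the half with the parity of $t$. The links of one block are then mutually orthogonal. Let $V_i$ be their span, and let $f_i(x_i)=-\langle h_1,x_i\rangle$ on $V_i$ and $f_i=+\infty$ elsewhere.

The answer to a query $b$ is the orthogonal projection of $b+\tau h_1$ onto $V_i$. On its domain, the energy of the group is $\frac12|\sum_ix_i-h_1|^2-\frac12$. It is minimized by

$$x_i^*=\sum_{t:\,i\in I_t}\frac{l_t}{|I_t|},\qquad\text{for which}\quad\sum_{i\in\Gamma}|x_i^*|\le4\sqrt{2L}. \tag{19}$$

Suppose that all the blocks of $\hat x$ in the group are orthogonal to $h_L$. Then the error of the group is at least $1/(2L)$. Indeed, if its energy is finite, no block uses the link $l_L=h_L$. Hence $\sum_i\hat x_i$ is orthogonal to $h_1+\dots+h_L$, and its distance to $h_1$ is at least $1/\sqrt L$.

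(a) Let $L=\lfloor8T/n\rfloor+2\le10T/n$. We build a chain in each group while the method runs, fixing only $h_1$ at the start. The queries to a group are divided into phases of $r+1$ queries, where $r=\lfloor\Lambda/4\rfloor$.

In phase $t$, the first $r$ queries are answered using only the links $l_s$ with $s<t$. When the last query of the phase arrives, we let $I_t$ consist of the blocks of the right parity which received none of these $r$ queries. Then $|I_t|\ge\Lambda/2-r\ge\Lambda/4$. If $t<L$, we also choose $h_{t+1}$ orthogonal to $h_1,\dots,h_t$ and to all queries so far, including this one. We answer it using the links $l_s$ with $s\le t$. After phase $L$ the chain is complete, and further queries are answered exactly.

When the method stops, we complete the remaining chains by the same rule, taking the new vectors orthogonal to the blocks of $\hat x$ as well. Every answer is correct for the final functions: an omitted link either is not held by the queried block, or is orthogonal to $b+\tau h_1$.

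At least $G/2$ groups receive at most $2T/G$ queries. Each of them completes at most $\lfloor8T/n\rfloor=L-2$ phases, so its vector $h_L$ is chosen after $\hat x$. The total error is therefore at least $G/(4L)$. By (19), $\|x^*\|_1^2\le32G^2L$. The quotient is at least $1/(128GL^2)\ge\Lambda n/(12800T^2)$.

(b) Some pair receives at most $2T/n$ queries on average. Let $L=\lfloor4T/n\rfloor+2\le6T/n$. With probability at least $1/2$, this pair receives at most $L-2$ queries. We put a chain on it, where each $I_t$ is necessarily a single block, and we set $f_i=0$ on the other blocks.

There are finitely many sequences of blocks, hence finitely many runs. Inductively, choose $h_{t+1}$ orthogonal to $h_1,\dots,h_t$ and to the first $t$ queries to the pair in every run. This is well defined: with these choices the first $t-1$ answers, and so the first $t$ queries, depend only on $h_1,\dots,h_t$. Choose $h_L$ orthogonal also to the outputs of all runs with at most $L-2$ queries to the pair, which depend only on $h_1,\dots,h_{L-1}$.

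The expected error is then at least $1/(4L)$. The minimizer (19), extended by zero, satisfies $\|x^*\|_1^2\le2|x^*|^2\le4L$. The quotient is at least $1/(16L^2)\ge n^2/(576T^2)$. □

**Remark 2.** We do not know whether the logarithms in (4) can be removed. Proposition 3 says nothing about methods which are both adaptive and randomized.

## 5 Application: the proximity operator of the total variation

Consider the problem

$$\min_z\ \sum_i\varphi_i(A_i^*z)+\tfrac12|z-z^0|^2,$$

with continuous convex $\varphi_i$. Its dual has the form (1), with $f_i(x_i)=\varphi_i^*(x_i)-\langle A_i^*z^0,x_i\rangle$. A dual point $x$ gives the primal point $z=z^0-Ax$, and

$$|z-z^*|^2\le2\big(\mathcal E(x)-\mathcal E(x^*)\big).$$

We use the splitting of the two-dimensional total variation into even and odd squares [5, Section 4.2], with weight $1/\lambda$, on a periodic grid with even side lengths. Each of the $n$ squares is taken as one block. Every pixel lies in exactly two squares, so $AA^*=2I$, and each square has at most four neighbours. The local implementation of Section 3.5 then applies directly. Each dual variable ranges over a set of diameter $O(1/\lambda)$.

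Suppose that a feasible starting point differs from some dual solution on only $s$ squares, as may happen after a local change of the image. Neither $s$ nor these squares need be known. By Theorem 1, an accuracy $|z-z^*|\le\delta$ is reached after

$$O\Big(n\log n+\frac{s\sqrt n\,\log n}{\lambda\delta}\Big)$$

operations on single squares. The corresponding count given by (3) is $O\big(n+n\sqrt s/(\lambda\delta)\big)$. This is a comparison of guarantees, and we have not tested the method numerically.
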